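Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Discount Thresholds for Gaussian-Kernel-Based Value Iteration with Hyperparameter Optimization on Periodic Grids

A Gaussian-kernel-based critic can be trained in two phases, one fitting the hyperparameters by evidence maximization and the other updating the sample values. This paper determines when the alternating form of this iteration stays bounded on every Markov decision process, for $L$ samples forming a uniform grid of odd side on a $d$-dimensional torus. Up to constants depending on $d$, the critical discount factor is $1/\log\log L$ for $d=1$. For $d\ge2$ it is $(\log L)^{-(d-1)/2}$ with one shared length scale and $(\log L)^{-(d-1)}$ with one length scale per coordinate. Below the threshold, any stationary point of the evidence may be used. Above it, there is an episodic problem on which the iteration diverges for all learning rates with infinite sum, although the evidence is maximized globally. The proof finds the exact order of the factor by which a critic with learned hyperparameters can exceed its sample values. With separate length scales the counterexample extends to product sample sets in a box, where twelve samples suffice for every discount factor above $8/9$.

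## 1. Introduction

Reinforcement learning in continuous spaces stores values at finitely many samples and extends them by a function approximator. If the approximator can exceed the values it is given, discounted value iteration may diverge. This was shown by Gordon [1] and by Tsitsiklis and Van Roy [2]. Fairbank and Alonso gave divergence examples for several adaptive critic designs [3].

Gaussian processes (GPs) are attractive critics because their hyperparameters can be learned by maximizing the evidence, or marginal likelihood [4, 5]. Chen et al. proposed a two-phase iteration that learns hyperparameters and values together [6]. Their convergence theorem assumes bounded states, bounded rewards, and vanishing learning rates with infinite sum. It places no restriction on the discount factor. Its proof needs a further inequality, [6, (36)], and the question of how to guarantee it is left open.

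Other analyses hold the kernel fixed. Chowdhary et al. showed that GP-based Q-iteration can diverge and that a large noise parameter stabilizes it [7]. The recent convergence theorem of Bloor et al. also treats a fixed kernel rather than a refitted one [8].

For a fixed kernel the critic is linear in the data, and its largest overshoot is a Lebesgue constant. Such constants have been estimated for Gaussian cardinal interpolation [9, 10], kernel ridge regression [11], and spherical Fourier sums [12]. On a periodic grid of $L$ points, the worst fixed Gaussian kernel has an overshoot of order at least $L^{(d-1)/(2d)}$, or $\log L$ if $d=1$ (Remark 4). No bound that is uniform in the hyperparameters can be smaller.

Less is known about learned hyperparameters. Xu and Stein studied the estimated amplitude for polynomial data [13]. Karvonen and Oates showed, for Matérn-type kernels, that constant data send the estimated length scale to infinity [14]. Pramanick and Karvonen obtained lower bounds on the estimated Gaussian length scale for a fixed smooth univariate target [15]. Qaqish et al. found sharp estimation rates for data drawn from the model [16]. Value iteration requires a bound for arbitrary data, since the iterates need be neither smooth nor Gaussian.

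The problem addressed here is therefore how much stability evidence maximization can provide. On a periodic grid of odd side, with $d$ fixed, we show that the worst overshoot has exactly the order

$$
\Gamma=\begin{cases}\log\log L,& d=1,\\ (\log L)^{(d-1)/2},& d\ge2,\ \text{one shared length scale},\\ (\log L)^{d-1},& d\ge2,\ \text{one length scale per coordinate}.\end{cases}\tag{1}
$$

The last case is the parametrization of [6]. To our knowledge, these are the first sharp overshoot bounds for Gaussian-kernel regression with all hyperparameters learned. They show that the alternating two-phase iteration is bounded on all problems, episodic ones included, for discount factors up to order $1/\Gamma$ and no further. Thus the evidence equations improve exponentially on the worst fixed kernel, but they do not secure any fixed discount factor as the grid is refined.

## 2. Description of the Problem

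We first describe the critic and the iteration, and then put the critic in spectral form. An unmarked norm $\|\cdot\|$ is the supremum norm or the operator norm it induces. Unless stated otherwise, $c,C>0$ depend only on $d$ and may change from line to line.

### 2.1. GP-Based Critic

The state-action space $\Omega$ is a closed box in $\mathbb R^d$ or the torus $(\mathbb R/\mathbb Z)^d$. Its points are $x=(s,a)$, and at least the last coordinate belongs to the action. For $d=1$ there is a single state. The kernel is

$$
k_\theta(x,x')=v_1\prod_{i=1}^dG_{w_i}(x_i-x_i'),
$$

where $G_w(z)=e^{-z^2/(2w)}$ on a box and $G_w(z)=\sum_{j\in\mathbb Z}e^{-(z+j)^2/(2w)}$ on the torus. The hyperparameters $\theta=(w,v_1,v_0)$ satisfy $w_i>0$, $v_1>0$, and $v_0\ge0$. In the *shared* model all $w_i$ are equal, and in the *separate* model they are free.

For a set $X$ of $L$ samples with values $y$, define

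$$
K=k_\theta(X,X)+v_0I,\qquad \alpha=K^{-1}y,\qquad \Pi_\theta y=k_\theta(\cdot,X)\alpha .
$$

The critic $\Pi_\theta y$ equals $y-v_0\alpha$ on $X$. Maximizing the evidence means minimizing

$$
\Psi(\theta)=y^TK^{-1}y+\log\det K.
$$

A global minimizer of $\Psi$ is called a *maximizer* for $y$. We call $\theta$ *stationary* for $y$ if $\theta_j\,\partial\Psi/\partial\theta_j=0$ for every free hyperparameter. This includes all maximizers and all solutions of the evidence equations [6, (10)].

Replacing $y$ by $by$, $b>0$, multiplies $v_1$ and $v_0$ by $b^2$ at stationary points and at maximizers. It leaves the corresponding operators $\Pi_\theta$ unchanged.

### 2.2. Two-Phase Value Iteration

Consider a Markov decision process (MDP) with bounded reward $r$, discount factor $\beta\in(0,1)$, and transition law $p(ds'\mid x)$. Episodes may terminate, so $p$ has total mass at most one.

*Phase 1.* Choose $\theta_t$ stationary for $y_t$. If no such point exists, take $v_0=0$ and $w_i=L^{-2/d}$.

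*Phase 2.* With $V_t(s)=\max_a\Pi_{\theta_t}y_t(s,a)$ and $\eta_t\in[0,1]$, set

$$
y_{t+1}(x)=(1-\eta_t)y_t(x)+\eta_t\Big[r(x)+\beta\int V_t(s')\,p(ds'\mid x)\Big],\qquad x\in X.\tag{2}
$$

This is the alternating form discussed in [6, Section 2.2], in which the sample values are stored. The recursion [6, (12)] instead stores $\alpha$ and moves $\theta$ only part of the way to a solution of the evidence equations. Section 4.3 returns to it.

### 2.3. Spectral Form on a Periodic Grid

The *periodic grid* is $X=(n^{-1}\mathbb Z/\mathbb Z)^d$, with $n$ odd and $L=n^d$. Put $e(b)=e^{2\pi ib}$, $B=\{k/n:k\in\mathbb Z^d,\ |k_i|<n/2\}$, and

$$
\hat y(\xi)=L^{-1/2}\sum_{x\in X}y(x)e(-n\xi\cdot x),\qquad \xi\in B.
$$

Define

$$
u_i=2\pi^2n^2w_i,\qquad U(\xi)=\sum_iu_i\xi_i^2,\qquad \vartheta_u(\xi)=\sum_{j\in\mathbb Z}e^{-u(\xi+j)^2}.
$$

By Poisson summation the eigenvalues of $K$ are $\mu(\xi)=\sigma(\xi)+v_0$, where

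$$
\sigma(\xi)=A\prod_i\vartheta_{u_i}(\xi_i),\qquad A=Lv_1\prod_i\sqrt{2\pi w_i}.
$$

We use $(u,A,v_0)$ as coordinates and write $\sigma_0=\sigma(0)$, $g=\sigma/\mu$, and $\rho=|\hat y|^2/\mu$. Then $\Psi=\sum_B(\rho+\log\mu)$. For $l\in\mathbb Z^d$ and $z\in[0,1]^d$,

$$
\Pi_\theta y\Big(\frac{l+z}{n}\Big)=L^{-1/2}\sum_{\xi\in B}M(\xi)\hat y(\xi)e(\xi\cdot l),\qquad M(\xi)=g(\xi)\prod_iE_i(\xi_i),\tag{3}
$$

where $E_i=E_{u_i,z_i}$ and

$$
E_{u,z}(\xi)=\frac1{\vartheta_u(\xi)}\sum_je^{-u(\xi+j)^2}e((\xi+j)z).
$$

These functions are smooth, periodic, and bounded by one in modulus.

Let $[M]$ denote the norm on $\ell^\infty(X)$ of the operator with multiplier $M$. It is multiplicative on tensor products, and it is at most the sum $\|M\|_{\mathcal A}$ of the moduli of the Fourier coefficients of $M$.

We need three properties of the scalar functions, valid for $u>0$ and $|\xi|\le1/2$.

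*Property 1.* The function $\vartheta_u$ is even and nonincreasing in $|\xi|$, and $1\le e^{u\xi^2}\vartheta_u(\xi)/\vartheta_u(0)\le2$. Hence, on $[-1/2,1/2]^d$,

$$
\sigma_0e^{-U}\le\sigma\le2^d\sigma_0e^{-U}.\tag{4}
$$

Monotonicity follows from Jacobi's triple product, whose nonconstant factors are $1+2q^{2j-1}\cos2\pi\xi+q^{4j-2}$ with $q=e^{-\pi^2/u}$. Moreover, $e^{u\xi^2}\vartheta_u(\xi)=\sum_je^{-uj^2}\cosh(2uj\xi)$ increases on $[0,1/2]$ from $\vartheta_u(0)$ to $\sum_je^{-uj(j+1)}\le2\vartheta_u(0)$.

*Property 2.* We have $u\xi^2\le-u\,\partial_u\log\vartheta_u(\xi)\le u\xi^2+3$.

The middle term minus $u\xi^2$ is the mean $\bar\epsilon$ of $\epsilon_j=u(j^2+2j\xi)\ge0$ under weights proportional to $e^{-\epsilon_j}$. If $j'$ is $j/2$ rounded toward zero, convexity gives $\epsilon_{j'}\le\epsilon_j/2$. The map $j\mapsto j'$ is at most three-to-one, so Jensen's inequality gives

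$$
e^{\bar\epsilon/2}\le\frac{\sum_je^{-\epsilon_j/2}}{\sum_je^{-\epsilon_j}}\le3.
$$

*Property 3.* For each $m\ge1$, uniformly in $z\in[0,1]$,

$$
|E_{u,z}^{(m)}(\xi)|+\big|\partial_\xi^m\big(\log\vartheta_u(\xi)+u\xi^2\big)\big|\le C_m\big(1+u^me^{-u(1-2|\xi|)}\big).\tag{5}
$$

For $u\ge1$, put $Z_z=\sum_je^{-\epsilon_j}e(jz)$. The two functions being differentiated are $e(\xi z)Z_z/Z_0$ and $\log Z_0$. We have $Z_0\ge1$ and $|Z_z|\le Z_0$. Since $\epsilon_j\ge u(1-2|\xi|)+u(|j|-1)$ for $j\ne0$, we also have $|Z_z^{(m)}|\le C_mu^me^{-u(1-2|\xi|)}$. The quotient rule gives (5).

For $u\le1$, Poisson summation writes the numerator of $E_{u,z}$ as $\sqrt{\pi/u}\sum_ke^{-\pi^2(k-z)^2/u}e(k\xi)$. This last sum has bounded derivatives, and it exceeds $1/2$ when $z=0$. Again (5) follows.

## 3. Stability of Two-Phase Value Iteration

We begin with a proposition showing that the evidence equations limit the amplitude of the kernel, whatever the sample values are.

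**Proposition 1.** *On a periodic grid with $n\ge3$, let $\|y\|\le1$ and let $\theta$ be stationary for $y$ in either model. Then $\sum_B\rho=L$ and*

$$
\log\sigma_0\le\tfrac1{12}\sum_iu_i+\log L+3d.\tag{6}
$$

*If $v_0>0$, then also*

$$
\log(\sigma_0/v_0)\le C\big(\log L+\log_+(1/v_0)\big).\tag{7}
$$

*Proof.* Differentiate $\Psi$ along dilations of $A$, of $v_0$, and of the whole vector $u$. This gives

$$
\sum g(1-\rho)=0,\qquad\sum(1-g)(1-\rho)=0,\qquad\sum g\tilde U(1-\rho)=0,
$$

where $\tilde U=-\sum_iu_i\partial_{u_i}\log\sigma$. By Property 2, $U\le\tilde U\le U+3d$. The first two equations give $\sum\rho=L$.

Put $S=\sum g$ and $\bar U=S^{-1}\sum gU$. The weights $g\rho/S$ sum to one, and the third equation shows that the mean of $U$ under them is at most $\bar U+3d$. By Jensen's inequality, (4), and $|\hat y|^2\le L$,

$$
\sigma_0e^{-\bar U-3d}\le\frac1S\sum g\rho\sigma=\frac1S\sum g^2|\hat y|^2\le L.\tag{8}
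$$

It remains to bound $\bar U$. By Property 1, $g$ is nonincreasing in each $|\xi_i|$. The uniform mean of $\xi_i^2$ on $B$ is less than $1/12$. Chebyshev's sum inequality in each coordinate gives $\bar U\le\sum_iu_i/12$, which proves (6).

For (7), put $T=\log(\sigma_0/v_0)$; we may assume $T\ge1$. Let $P(b)$ count the frequencies with $U\le b$. Halving the coordinates of $n\xi$ and rounding toward zero shows that $P(4b)\le3^dP(b)$.

By (4), $g\ge1/2$ where $U\le T$, and $g\le2^de^{T-U}$ everywhere. Summing over the shells $4^jT<U\le4^{j+1}T$ yields

$$
\sum_{U>T}g\,(1+U-T)\le CP(T).
$$

In particular, $P(T)/2\le S\le CP(T)$. On the other hand,

$$
\sum_{U\le T}g\,(T-U)\ge\tfrac38TP(T/4)\ge cTP(T).
$$

Thus $\bar U\le(1-c)T+C$. Substituting this and $\log\sigma_0=T+\log v_0$ into (8) proves (7). □

The main result is the following theorem.

**Theorem 2.** *For each $d$ there are $c_*,C_*,n_0>0$ such that the following statements hold on every periodic grid with odd $n\ge n_0$, in either model, with $\Gamma$ given by (1).*

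(i) *If $\theta$ is stationary for $y$, then $\|\Pi_\theta y\|\le C_*\Gamma\|y\|$.*

(ii) *There are positive sample values $y$ with $\|y\|=1$ and a state $s^*$ such that maximizers for $y$ exist and all satisfy $\max_a\Pi_\theta y(s^*,a)\ge c_*\Gamma$.*

(iii) *If $\beta\le1/(2C_*\Gamma)$, every run of the iteration on every MDP satisfies $\|y_t\|\le\max\{\|y_0\|,2\|r\|\}$.*

(iv) *There is an episodic MDP with rewards in $[0,1]$ such that, if $1/(c_*\Gamma)\le\beta<1$ and $\sum_t\eta_t=\infty$, every run from $y_0=0$ that uses maximizers whenever $y_t\ne0$ has $y_t(x)\to\infty$ at every sample.*

The proof uses estimates for fixed hyperparameters. Put $\Phi_1(T)=\log T$ and $\Phi_d(T)=T^{(d-1)/2}$ for $d\ge2$. The first bound in the next lemma is a form of the known estimate for Gaussian cardinal interpolation [9]. Part (b) uses Bernstein's classical dyadic method for absolutely convergent Fourier series.

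**Lemma 3.** (a) *For $E=E_{u,z}$ and $n\ge3$, we have $[E]\le C\log(2+u)$ and $[E]\le C\log n$. If $\chi$ is smooth, periodic, and zero near $1/2$, then $[\chi E]\le C_\chi$.*

(b) *On a periodic grid, if $v_0>0$ and $T=\max\{2,\log(\sigma_0/v_0)\}$, then $\|\Pi_\theta\|\le C\Phi_d(T)$.*

*Proof.* (a) By (5), $\|E'\|_{L^1}\le C$ and $\|E''\|_{L^1}\le C(1+u)$. For $l\ne0$, the $l$th Fourier coefficient is therefore at most $C\min\{|l|^{-1},(1+u)l^{-2}\}$, which gives the first bound. Summation by parts bounds the discrete coefficients by $C/|l|$ for $0<|l|<n/2$, which gives the second. The third holds because $(\chi E)''$ is uniformly bounded.

(b) We bound $\|M\|_{\mathcal A}$ in (3). On the cube $[-1/2,1/2]^d$ define

$$
\kappa_i=\min\{1,\sqrt{T/u_i}\},\quad \kappa=\prod_i\kappa_i,\quad \omega=e^{-|U-T|/2},\quad\gamma=e^{-(U-T)_+/2}.
$$

Let $\mathrm{vol}(b)$ be the volume of $\{U\le b\}$ in the cube. Then $\mathrm{vol}(T)\le2^d\kappa$, and $b^{-d/2}\mathrm{vol}(b)$ is nonincreasing because the cube is star-shaped. Hence $\mathrm{vol}(b+1)-\mathrm{vol}(b)\le C\,\mathrm{vol}(b+1)/(b+1)$. Summing over unit shells gives

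$$
\int\omega\le C\kappa/T,\qquad\int\gamma\le C\kappa.\tag{9}
$$

Next we bound derivatives of order $1\le m\le d$. Put $\delta_i=e^{-u_i(1-2|\xi_i|)}$. The quantity $u_i^m\delta_i$ is bounded when $|\xi_i|\le1/4$, and otherwise $u_i\le16U$. Also $u_i\le T/\kappa_i^2$ and $u_i|\xi_i|\le\sqrt{TU}/\kappa_i$. Thus (5) gives

$$
|\partial_i^m\log\sigma|+|E_i^{(m)}|\le C\big((T+U)/\kappa_i\big)^m .
$$

Now $g$ is the logistic function evaluated at $\log(\sigma/v_0)$. By (4), $g\le C\gamma^2$, and the derivatives of the logistic function at this point are at most $C\omega^2$ in modulus. Since $(T+U)^m\omega\le CT^m$, the chain and product rules yield

$$
|\partial_i^mM|\le C(T/\kappa_i)^m\omega+C\gamma^2(1+u_i^m\delta_i).
$$

Deleting the $i$th term of $U$ increases $\gamma$, and $\int u_i\delta_i\,d\xi_i\le1$. So (9) in the remaining coordinates gives $\int\gamma u_i\delta_i\le C\kappa/\kappa_i$. Where $|\xi_i|>1/4$, we also have $\gamma u_i^{2d-1}\le CT^{2d-1}$. Together with (9), these bounds give

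$$
\|M\|_{L^2}^2\le C\kappa,\qquad\|\partial_iM\|_{L^1}\le\frac{C\kappa}{\kappa_i},\qquad\|\partial_i^dM\|_{L^2}^2\le\frac{C\kappa}{T}\Big(\frac T{\kappa_i}\Big)^{2d}.\tag{10}
$$

For $J=1,2,4,\dots$, consider the Fourier coefficients of $M$ with $J<\kappa_i|l_i|\le2J$. A shift by $\kappa_i/(4J)$ in coordinate $i$ changes each of them by at least its modulus. By Parseval's identity and $|M|\le1$, their squared moduli sum to at most

$$
\frac{\kappa_i}{2J}\|\partial_iM\|_{L^1}\le\frac{C\kappa}{J}.
$$

By the last bound in (10), this sum is also at most $C(\kappa/J)(T/J)^{2d-1}$.

The shell $J<\max_i\kappa_i|l_i|\le2J$ has at most $CJ^d/\kappa$ points, and the central block $\max_i\kappa_i|l_i|\le1$ has at most $C/\kappa$. The Cauchy–Schwarz inequality therefore gives

$$
\|M\|_{\mathcal A}\le C+C\sum_JJ^{(d-1)/2}\min\{1,T/J\}^{d-1/2}\le C\Phi_d(T).\qquad\square
$$

*Proof of Theorem 2.* Part (ii) is proved in Section 4. We prove the other parts here.

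(i) Let $\|y\|=1$. If $v_0\ge1/L$, then (7) and Lemma 3(b) give $\|\Pi_\theta\|\le C\Phi_d(\log L)\le C\Gamma$.

Suppose that $v_0<1/L$. Let $y'=y-v_0\alpha$, so that $\hat y'=g\hat y$. Since $|v_0\alpha|^2\le v_0\sum\rho\le1$, we have $\|y'\|\le2$. By (3), the critic is obtained from $y'$ by the multiplier $\prod_iE_i$. With $W=\sum_iu_i$, (4) and (6) give

$$
|\hat y'|^2=g\rho\sigma\le L\sigma\le CL^2e^{W/12-U}.\tag{11}
$$

Put $\varepsilon=1/(24d)$. If $W\le(4/\varepsilon)\log L$, Lemma 3(a) bounds the critic by $C(\log\log L)^d\le C\Gamma$.

Otherwise, set $b^2=(2d+1)/(8d+8)<1/4$. Fix a smooth periodic $\chi$ with values in $[0,1]$ that equals one on $[-b,b]$ and vanishes near $1/2$. Expand

$$
\prod_iE_i=\sum_{\mathcal J\subseteq\{1,\dots,d\}}M_{\mathcal J},\qquad M_{\mathcal J}=\prod_{i\in\mathcal J}(1-\chi(\xi_i))E_i\prod_{i\notin\mathcal J}\chi(\xi_i)E_i .
$$

By Lemma 3(a), $[M_{\mathcal J}]\le C(\log L)^{|\mathcal J|}$.

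Call $\mathcal J$ *large* if $|\mathcal J|=d$ in the separate model, or if $|\mathcal J|\ge(d+1)/3$ in the shared model. On the support of $M_{\mathcal J}$ for a large set,

$$
U\ge b^2\sum_{i\in\mathcal J}u_i\ge\big(\tfrac1{12}+\varepsilon\big)W.
$$

There (11) gives $|\hat y'|\le C/L$, so each large set contributes $O(1)$ to the critic. The remaining sets contribute at most $C(\log L)^{d-1}$ in the separate model and $C(\log L)^{\lfloor d/3\rfloor}$ in the shared model. Since $\lfloor d/3\rfloor\le(d-1)/2$, part (i) follows.

(iii) The default hyperparameters of Phase 1 have $\|\Pi_\theta\|\le C$ by Lemma 3(a). Enlarging $C_*$ if necessary, the bracket in (2) is at most $\|r\|+\|y_t\|/2$ in modulus. Induction proves the claim.

(iv) We prove a slightly more general statement. On any sample set, suppose that $y>0$, $\|y\|=1$, maximizers for $y$ exist, and all of them satisfy $\max_a\Pi_\theta y(s^*,a)\ge\Lambda$.

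Extend $y$ to a smooth function $r:\Omega\to[0,1]$. At $x$, the MDP pays $r(x)$, moves to $s^*$ with probability $r(x)$, and otherwise terminates. By the scaling property in Section 2.1, a run from zero that uses maximizers has $y_t=b_ty$, where $b_0=0$ and

$$
b_{t+1}\ge b_t+\eta_t\big(1+(\beta\Lambda-1)b_t\big).\tag{12}
$$

If $\beta\Lambda\ge1$, then $b_t\ge\sum_{j<t}\eta_j\to\infty$. Part (ii) supplies $\Lambda=c_*\Gamma$. □

*Remark 4.* Stationarity is essential in (i). Fix $R\in(n/5,n/4)$ with $R^2\notin\mathbb Z$, put $u_i=n^2T/R^2$ and $v_0=\sigma_0e^{-T}$, and let $T\to\infty$. Then

$$
\Pi_\theta y(x)\to\frac1L\sum_{x'\in X}D_R(x-x')y(x'),\qquad D_R(x)=\sum_{k\in\mathbb Z^d,\ |k|\le R}e(k\cdot x).
$$

Averaging over $x$ shows that the limit operator has norm at least $\|D_R\|_{L^1}$, which is of order $\Phi_d(R)$ [12]. Hence $\sup_\theta\|\Pi_\theta\|\ge c\Phi_d(L^{1/d})$.

*Remark 5.* The proof of (iii) is pathwise. It also covers sampled transitions and a different learning rate in $[0,1]$ for each sample. It gives boundedness, and we do not claim convergence.

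## 4. Examples and Discussion

In this section we construct the sample values required by Theorem 2(ii). For fixed hyperparameters, one would simply follow the signs of the regression weights. Here changing the data also changes the weights, so both examples must control every global maximizer.

### 4.1. A Shared Length Scale

This case includes $d=1$. Throughout, $n$ is large in terms of $d$. We use a background that confines the learned cutoff frequency to a short range, and we add one small test pattern for each cutoff in a fine net of that range.

*The sample values.* Put

$$
\ell=\log L,\qquad N=\lfloor n^{7/8}\rfloor,\qquad\nu=L^{-1/4},\qquad\phi=(d+1)\pi/4.
$$

Consider the radii $R_j=N(1+1/\ell)^j$, $j\ge0$, that do not exceed $N\ell^2$. There are at most $\ell^2$ of them. Choose grid points $x^{(j)}$ that differ only in the last coordinate and are at least $\ell^{-3}$ apart. They share a state $s^*$.

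For constants $C_0\ge1$ and $c_0\le1/10$, to be fixed in terms of $d$, let

$$
P_j=\big\{x\in X:\ C_0\le R_j|x-x^{(j)}|\le c_0\ell,\ \ \cos(2\pi R_j|x-x^{(j)}|-\phi)\ge\tfrac12\big\}.
$$

These sets are disjoint, and their union $P$ satisfies

$$
|P|\le C\ell^{d+2}L/N^d\le L^{1/7}.\tag{13}
$$

The Rudin–Shapiro signs $\epsilon_k=\pm1$ satisfy $|\sum_{k=1}^m\epsilon_ke(kb)|\le5\sqrt m$ for all $m$ and all real $b$ [17]. Put $\epsilon_0=1$ and define $\zeta$ by $\hat\zeta(k/n)=\prod_i\epsilon_{|k_i|}$. Then $\zeta$ is real and $\|\zeta\|\le C$. Take

$$
y(x)=2+\cos(2\pi Nx_1)+\sqrt\nu\,\zeta(x)+1_P(x).
$$

We have $0<y\le5$. Index frequencies by $k=n\xi$. At $k=0$ and $k=\pm(N,0,\dots,0)$, we have $L/5\le|\hat y|^2\le5L$. Elsewhere, (13) gives

$$
|\hat y|^2=\nu\big(1+O(L^{-1/5})\big).\tag{14}
$$

*Location of the maximizers.* Up to a term independent of $\theta$, the objective $\Psi$ equals

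$$
H(\theta)=\sum_B(\rho-1-\log\rho),
$$

whose summands are nonnegative.

Let $\theta^\circ$ have $v_0=\nu$, $\sigma_0=L^2$, and $U=\ell|k|^2/N^2$. By (4) and (14), its summands are $O(\ell)$ for $|k|\le2N$ and $O(L^{-1/5})$ otherwise. Thus $H(\theta^\circ)\le CN^d\ell=o(L)$.

Now let $H(\theta)\le H(\theta^\circ)$. By (14),

$$
\nu/2\le\mu\le2\nu\quad\text{at all but }CN^d\ell\text{ frequencies}.\tag{15}
$$

In particular, $v_0\le2\nu$. Also $\rho\le L$ everywhere. At $k=(N,0,\dots,0)$ this gives $\mu\ge1/5$ and hence $\sigma\ge1/6$. By Property 1, $\sigma_0\ge1/6$.

Put $T'=\log(\sigma_0/(3\nu))\ge\ell/5$ and $R'=n\sqrt{T'/u}$, where $u$ is the common value of the $u_i$. By (4), $\sigma\ge3\nu$ for $|k|\le R'$, so (15) forces $R'\le CN\ell^{1/d}$. For $|k|\ge2R'$, we have $\sigma\le3\cdot2^d\nu e^{-3T'}\le\nu/4$. Some such frequency satisfies the bounds in (15), and therefore $v_0\ge\nu/4$.

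Define $T=\log(\sigma_0/v_0)$ and $R=n\sqrt{T/u}$, so that $U=T|k|^2/R^2$. Then $T'\le T\le2T'$, whence $R\le2R'$. At $k=(N,0,\dots,0)$ we have $\sigma\ge2^dv_0$, so (4) gives $R\ge N$. We have shown that

$$
\nu/4\le v_0\le2\nu,\qquad T\ge\ell/5,\qquad N\le R\le N\ell^2.\tag{16}
$$

For fixed $L$, the summand at $k=0$ bounds $\sigma_0$ from above. The sublevel set is therefore compact, and maximizers exist. Fix any one of them. Applying (7) to $y/5$ gives $T\le C\ell$.

*The regression weights.* Let $F(k)=(1+e^{U-T})^{-1}$ for $k\in\mathbb Z^d$. By (16), $u\ge n^{1/5}$. When all $|k_i|\le n/4$, we have $\sigma=\sigma_0e^{-U}(1+O(e^{-u/2}))$. For the other $k$, we have $U\ge u/16$, and both $F$ and $g1_B$ are at most $2^de^{T-U}$. Hence

$$
\sum_{k\in\mathbb Z^d}\big|F(k)-(g1_B)(k/n)\big|\le L^Ce^{-u/32}=o(1).
$$

On the grid, the first two terms of $y$ contribute at most $3$ in modulus to the critic. The third contributes $o(1)$ by Lemma 3(b). Thus, for every $j$,

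$$
\Pi_\theta y(x^{(j)})\ge\frac1L\sum_{x\in P}h(x-x^{(j)})-4,\qquad h(x)=\sum_{k\in\mathbb Z^d}F(k)e(k\cdot x).\tag{17}
$$

Let $Z$ be a standard logistic random variable and put $R_Z=R\sqrt{1+Z/T}$. Then $h=\mathbb E D_{R_Z}$, with the sum taken to be zero when $Z<-T$. Summing first over $k_d$ gives

$$
|h(x)|\le CR^{d-1}/\operatorname{dist}(x_d,\mathbb Z).\tag{18}
$$

We also claim that, for $b=R|x|\in[1,T]$,

$$
h(x)=\pi^{-1}R^db^{-(d+1)/2}\big[\cos(2\pi b-\phi)+O(b^{-1}+b/T)\big].\tag{19}
$$

To see this, first suppose that $|Z|\le T/2$. Comparison of the lattice sum with the integral over the ball gives

$$
D_{R_Z}(x)=(R_Z/|x|)^{d/2}J_{d/2}(2\pi R_Z|x|)+O(R^{d-1}T).
$$

Insert the Bessel asymptotic $J_{d/2}(z)=\sqrt{2/(\pi z)}\,[\cos(z-\phi)+O(1/z)]$. Then use $|R_Z/R-1|\le|Z|/T$ and $\mathbb E|Z|<\infty$. The event $|Z|>T/2$ contributes $O(R^de^{-T/3})$. Both this and the lattice error are $O(R^dT^{-(d+3)/2})$, which proves (19).

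*The overshoot.* Choose $j$ with $R_j\le R<R_j(1+1/\ell)$. By (13) and (18), the patterns other than $P_j$ contribute $O(\ell^C/N)=o(1)$ to (17).

On $P_j$, the number $b=R|x-x^{(j)}|$ satisfies

$$
b\ge C_0,\qquad b/T\le10c_0,\qquad\big|b-R_j|x-x^{(j)}|\big|\le c_0.
$$

Fix $C_0$ large and $c_0$ small, so that the bracket in (19) is at least $1/4$ there.

For each integer $m\in[C_0,c_0\ell-1]$, the shell $m\le R_j|x-x^{(j)}|<m+1$ contains a subshell of width $1/6$, in these units, on which the cosine is at least $1/2$. Since $n/R_j\to\infty$, this subshell contains at least $cm^{d-1}L/R^d$ grid points. Therefore

$$
\max_a\Pi_\theta y(s^*,a)\ge c\sum_{C_0\le m\le c_0\ell-1}m^{(d-3)/2}-5\ge c\,\Phi_d(\log L).
$$

Dividing $y$ by its norm proves Theorem 2(ii) for the shared model. □

### 4.2. Separate Length Scales on Product Sample Sets

If the sample values do not depend on one coordinate, an arbitrarily small perturbation can control the length scales in all coordinates. This effect requires neither periodicity nor equal spacing.

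Let $d\ge2$ and $X=X_1\times\dots\times X_d$, with $n_i=|X_i|\ge2$ and $n_d\ge4$. On the torus, assume that all $n_i$ are odd. Let $I_i$ be interpolation on $X_i$ by polynomials of degree less than $n_i$ or, on the torus, by trigonometric polynomials of degree at most $(n_i-1)/2$. Write $\Lambda_i=\|I_i\|$ and $\mathcal I=\bigotimes_iI_i$.

**Theorem 6.** *Consider the separate model on such a sample set, and let $y^\circ$ be independent of the last coordinate. There are values $y^\delta\to y^\circ$ as $\delta\to0$ for which maximizers exist and $\|\Pi_\theta y^\delta-\mathcal Iy^\circ\|\to0$ uniformly over the maximizers. Consequently, whenever*

$$
\frac{2}{1+\Lambda_1\cdots\Lambda_{d-1}}<\beta<1,\tag{20}
$$

*there is an episodic MDP on which the iteration diverges as in Theorem 2(iv).*

*Proof.* Constants in this proof may depend on $\Omega$, $X$, and $y^\circ$, but not on $\delta$ or $\theta$. We first recall two facts about flat kernels, essentially contained in [18, 19], and verify them in the form needed.

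In one coordinate with $n$ nodes, choose basis vectors $\varphi_j$, exponents $m_j$, and scalars $\tau(w),b(w)$ as follows.

- On an interval, take the sampled monomials $x^j$, $0\le j<n$, with $m_j=j$, $\tau=\min\{1,1/w\}$, and $b=1$.
- On the circle, take the sampled real Fourier basis of degree at most $(n-1)/2$, with exponent $k^2$ at frequency $k$, $\tau=e^{-2\pi^2w}$, and $b=\max\{1,\sqrt w\}$.

In both cases $\varphi_0$ is constant. Let $m^*$ be the largest exponent. The first fact is that the Gram matrix $\mathbf G_w$ satisfies

$$
\mathbf G_w\asymp b\sum_j\tau^{m_j}\varphi_j\varphi_j^T\tag{21}
$$

as a quadratic form, uniformly in $w>0$.

For bounded $w$ this follows by compactness, since $\mathbf G_w$ is positive definite and tends to the identity as $w\to0$. For large $w$ on the circle it follows from the Fourier series, whose omitted terms are $O(b\tau^{m^*+1})$. On an interval, with $Z$ standard normal,

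$$
\lambda^T\mathbf G_w\lambda=\mathbb E\Big|\sum_{j<n}\frac{(iZ)^j}{j!}\tau^{j/2}\varphi_j^T\lambda+O(\tau^{n/2}|Z|^n|\lambda|)\Big|^2.
$$

The powers of $Z$ are linearly independent in $L^2$, and the remainder has relative size $O(\sqrt\tau)$. This proves (21).

The second fact is that kernel interpolation tends to $I_i$ as $w\to\infty$. Its weights $\lambda$ at a point minimize the prior variance of the prediction error. The error functional of the Lagrange weights $\lambda^\circ$ annihilates all $n$ basis functions, so the same expansions bound its variance by $Cb\tau^{m^*+1}$. Thus

$$
cb\tau^{m^*}|\lambda-\lambda^\circ|^2\le(\lambda-\lambda^\circ)^T\mathbf G_w(\lambda-\lambda^\circ)\le Cb\tau^{m^*+1},
$$

uniformly in the point.

Now take tensor products, with multi-indices $j$, and write $y=\sum_jy_j\varphi_j$. By (21),

$$
y^TK^{-1}y\asymp\sum_j\frac{y_j^2}{\mu_j},\qquad\log\det K=\sum_j\log\mu_j+O(1),\tag{22}
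$$

where $\mu_j=\max\{A\prod_i\tau_i^{m_{j_i}},v_0\}$ and now $A=v_1\prod_ib(w_i)$.

Let $\bar m=\sum_{i<d}m_i^*$. Define $\theta^\circ$ by

$$
v_0=0,\qquad A=\delta^{-\bar m},\qquad\tau_i=\delta\ \ (i<d),\qquad\tau_d=\delta^{\bar m+1}.
$$

Then $\mu_j^\circ\ge1$ if $j_d=0$, and $\mu_j^\circ\le\delta$ otherwise. Set

$$
y^\delta=y^\circ+\sum_{j_d\ne0}\sqrt{\mu_j^\circ}\,\varphi_j .
$$

The vector $y^\circ$ has components only at $j_d=0$, so $\Psi(\theta^\circ)=\sum_j\log\mu_j^\circ+O(1)$.

Suppose that $\Psi(\theta)\le\Psi(\theta^\circ)$, and put $\Delta_j=\log(\mu_j/\mu_j^\circ)$. By (22),

$$
\sum_j\Delta_j+c\sum_{j_d\ne0}e^{-\Delta_j}\le C.\tag{23}
$$

With the first $d-1$ indices fixed, $\Delta$ is a convex function of the last exponent. The last exponents include $0$, $1$, and $m=m_d^*\ge3$. Hence

$$
\Delta(0)\ge\frac{m\Delta(1)-\Delta(m)}{m-1}.\tag{24}
$$

Substituting (24) into (23) gives

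$$
\sum_{j_d\ne0}\big(a_j\Delta_j+ce^{-\Delta_j}\big)\le C,\qquad\tfrac12\le a_j\le\tfrac52.
$$

Each summand is bounded below and tends to infinity with $|\Delta_j|$. Thus $|\Delta_j|\le C$ when $j_d\ne0$. Then (24) and (23) give the same bound when $j_d=0$.

It follows that $v_0\le C\min_j\mu_j^\circ\le C\delta^3$. At the indices of total exponent zero or one, $\mu_j\ge c\delta>v_0$ for small $\delta$. Consequently $A\asymp A^\circ$ and $\tau_i\asymp\tau_i^\circ$ for every $i$. The sublevel set is therefore compact, and maximizers exist. Uniformly over them, $v_0\to0$ and every $w_i\to\infty$.

At a maximizer, dilating $(v_1,v_0)$ gives $\alpha^TK\alpha=L$, so $|v_0\alpha|^2\le v_0L\to0$. The critic is the tensor-product kernel interpolant of $y^\delta-v_0\alpha$. It therefore tends uniformly to $\mathcal Iy^\circ$.

Finally, choose a point in the first $d-1$ coordinates where the tensor Lagrange weights have absolute sum $\Lambda_1\cdots\Lambda_{d-1}$. These weights sum to one. Let $y^\circ$ equal one where the weight is positive, and a small positive number elsewhere. The value of $\mathcal Iy^\circ$ at that point is then arbitrarily close to $(1+\Lambda_1\cdots\Lambda_{d-1})/2$. Apply (12) to $y^\delta/\|y^\delta\|$ with $\delta$ small. □

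By Faber's theorem and its trigonometric counterpart, $\Lambda_i\ge c\log n_i$ for every choice of nodes, with $c$ absolute [20, Chapter 9]. On the periodic grid, the last paragraph of the proof thus gives an overshoot of at least $c(\log L)^{d-1}$. This completes the proof of Theorem 2(ii).

### 4.3. Choice of Samples and Learning Rates

In the separate model, Theorem 6 shows that moving the grid lines cannot improve the order of the threshold. In a box, equal spacing is far worse. For $n$ equally spaced nodes including the endpoints, $\Lambda_i>2^{n-3}/(n-1)^2$ [21, Theorem 15.2], so the left side of (20) is exponentially small in $n$.

The effect is already present for small sample sets. On $[-1,1]^2$, take

$$
X=\{-1,0,1\}\times\{-1,-\tfrac13,\tfrac13,1\}.
$$

The Lagrange weights at $s=1/2$ are $-1/8$, $3/4$, and $3/8$. Hence $\Lambda_1\ge5/4$, and a divergent MDP exists for every $\beta>8/9$.

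These examples depend on very small perturbations and a very small learned noise level. On the periodic grid this is unavoidable. At stationary points with $v_0\ge L^{-b}\|y\|^2$, for fixed $b$, (7) and Lemma 3(b) give the smaller order $\Phi_d(\log L)$ in both models. In contrast, the example of Section 4.1 has $v_0$ of order $L^{-1/4}$.

The example of Theorem 6 also transfers to the mean form of the recursion [6, (12)], for one choice of its pseudoinverse. Take a maximizer $(w,v_1,v_0)$ for the values $y$ of that example, with weights $\alpha_*$ and critic $Q_*$. For small $\delta$, $Q_*$ is positive on $X$. Rescale so that $\max_XQ_*=1$, and put $\Lambda=\max_aQ_*(s^*,a)$. Under (20) we can arrange that $\beta\Lambda>1$. Use the MDP of (12), now with $r=Q_*$ on $X$.

For $b>0$, the point $(w,v_1/b^2,v_0/b^2)$ is a maximizer for $y/b$ and has weights $b\alpha_*$. We take it as the target $f(b\alpha_*)$ of the hyperparameter update. For the value update, use the expected temporal difference at any sample $x$ and the pseudoinverse $\alpha_*/(k_\theta(x,X)\alpha_*)$.

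Started at $\alpha_*$ and $(w,v_1,v_0)$, the recursion keeps $\alpha=b_t\alpha_*$ and $\theta=(w,\lambda_tv_1,\lambda_tv_0)$, where $t$ counts pairs of phases. The critic is $q_tQ_*$ with $q_t=\lambda_tb_t$. With the learning rates $\eta_t^{(1)},\eta_t^{(2)}\in[0,1]$ of the two phases,

$$
\lambda_{t+1}=(1-\eta_t^{(1)})\lambda_t+\frac{\eta_t^{(1)}}{b_t^2},\qquad b_{t+1}=b_t+\eta_t^{(2)}\frac{1+(\beta\Lambda-1)q_t}{\lambda_t}.
$$

If $\eta_t^{(1)}\le\eta_t^{(2)}(\beta\Lambda-1)/(2\beta\Lambda)$, then

$$
q_{t+1}\ge\big(1+\tfrac12\eta_t^{(2)}(\beta\Lambda-1)\big)q_t.
$$

The critic diverges whenever $\sum_t\eta_t^{(2)}=\infty$, although states and rewards are bounded and both learning rates may tend to zero with infinite sum.

## 5. Conclusions and Future Work

On periodic grids of odd side and fixed dimension, we have determined the order of the largest overshoot of a Gaussian-kernel-based critic with learned hyperparameters, and with it the critical discount factor of alternating two-phase value iteration. The upper bound holds at every stationary point of the evidence, and its order is attained at global maximizers. For $d\ge2$, giving each coordinate its own length scale squares the overshoot.

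Three questions remain. The first is whether the iteration converges below the threshold. The second is how far the hyperparameters may lag behind the sample values before boundedness is lost; our upper bound does not cover the recursion [6, (12)]. The third is whether sample sets without product structure, or sets refined during learning, can achieve a better threshold.

## References

[1] G. J. Gordon, "Stable function approximation in dynamic programming," in *Proceedings of the 12th International Conference on Machine Learning*, pp. 261–268, 1995.

[2] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, pp. 59–94, 1996.

[3] M. Fairbank and E. Alonso, "The divergence of reinforcement learning algorithms with value-iteration and function approximation," in *Proceedings of the International Joint Conference on Neural Networks*, pp. 3070–3077, 2012.

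[4] C. E. Rasmussen and M. Kuss, "Gaussian processes in reinforcement learning," in *Advances in Neural Information Processing Systems*, pp. 751–759, 2004.

[5] M. P. Deisenroth, C. E. Rasmussen, and J. Peters, "Gaussian process dynamic programming," *Neurocomputing*, vol. 72, pp. 1508–1524, 2009.

[6] X. Chen, P. Xie, Y. Xiong, Y. He, and M. Wu, "Two-phase iteration for value function approximation and hyperparameter optimization in Gaussian-kernel-based adaptive critic design," *Mathematical Problems in Engineering*, vol. 2015, Article ID 760459, 2015.

[7] G. Chowdhary, M. Liu, R. Grande, T. Walsh, J. How, and L. Carin, "Off-policy reinforcement learning with Gaussian processes," *IEEE/CAA Journal of Automatica Sinica*, vol. 1, pp. 227–238, 2014.

[8] M. Bloor, M. Mowbray, C. Tsay, and E. A. del Rio Chanona, "Heteroscedastic Gaussian process Q-learning for sample efficient experimentation," arXiv:2611.21249, 2026.

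[9] S. D. Riemenschneider and N. Sivakumar, "On cardinal interpolation by Gaussian radial-basis functions: properties of fundamental functions and estimates for Lebesgue constants," *Journal d'Analyse Mathématique*, vol. 79, pp. 33–61, 1999.

[10] T. Hangelbroek, W. Madych, F. J. Narcowich, and J. D. Ward, "Cardinal interpolation with Gaussian kernels," *Journal of Fourier Analysis and Applications*, vol. 18, pp. 67–86, 2012.

[11] D. Maran and C. Szepesvári, "Sharper guarantees for misspecified kernelized bandit optimization," arXiv:2605.05967, 2026.

[12] E. R. Liflyand, "Lebesgue constants of multiple Fourier series," *Online Journal of Analytic Combinatorics*, no. 1, 2006.

[13] W. Xu and M. L. Stein, "Maximum likelihood estimation for a smooth Gaussian random field model," *SIAM/ASA Journal on Uncertainty Quantification*, vol. 5, pp. 138–175, 2017.

[14] T. Karvonen and C. J. Oates, "Maximum likelihood estimation in Gaussian process regression is ill-posed," *Journal of Machine Learning Research*, vol. 24, 2023.

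[15] S. Pramanick and T. Karvonen, "Lengthscale estimation for the Gaussian kernel and deterministic response functions," arXiv:2611.13930, 2026.

[16] A. Qaqish, S. Banerjee, and D. Li, "Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel," arXiv:2610.10080, 2026.

[17] W. Rudin, "Some theorems on Fourier coefficients," *Proceedings of the American Mathematical Society*, vol. 10, pp. 855–859, 1959.

[18] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Computers & Mathematics with Applications*, vol. 43, pp. 413–422, 2002.

[19] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, pp. 17–57, 2021.

[20] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, Germany, 1993.

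[21] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, Pa, USA, 2013.
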